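# How Many Neurons Must Be Smooth? The Exchange Rate between Depth and Activation Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

At constant depth, networks of width $M$ with a smooth activation approximate $W^{s,\infty}([0,1]^d)$ at the optimal rate $M^{-2s/d}$ for every $s$. ReLU networks do so only up to a ceiling on $s$. We ask how many neurons have to be smooth. Let $s^*(L,m)$ be the ceiling for depth-$L$ networks in which $m$ neurons use a standard smooth activation, such as tanh or GELU, and all others are ReLUs. We prove that $s^*(L,m)$ has order $L(m+1)^{2/d}$ for all $L\ge6$ and $m\ge0$, and we determine the leading constant:

$$s^*(L,m)=(1+o(1))\,\frac d2\Big(\frac{d!}{2}\Big)^{1/d}L\,m^{2/d}\qquad\text{as }\min\{L,m\}\to\infty .$$

Thus the effects of depth and smoothness multiply. A fixed depth adapts to every smoothness order exactly when the number of smooth neurons tends to infinity with the width, however slowly. Our approximators have polynomially bounded weights and yield minimax regression rates up to a logarithm. The same law governs networks made entirely of GELU, SiLU or softplus neurons, where $m$ counts the neurons that are unsaturated at a typical input.

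## 1 Introduction

The activation function of a network is usually chosen once and used in every neuron. For a decade the default was ReLU, and many current models use smooth variants such as GELU and SiLU. Approximation theory has largely followed the same convention. It compares networks in which all neurons are smooth with networks in which none is.

Liu, Wang, Wu and Zhang (2026) showed that these two extremes behave very differently. With a smooth activation, fully connected networks of depth 6 and width $M$ approximate the unit ball of $W^{s,\infty}([0,1]^d)$ at the rate $M^{-2s/d}$ for every $s>0$. ReLU networks of depth $L$ lose this rate once $s$ exceeds a multiple of $L$. They conclude that depth and activation smoothness are two different mechanisms for exploiting the regularity of a target.

Only the first mechanism is measured by a number. Layers can be added one at a time, while smoothness is either present or absent. Counting the smooth neurons puts the two on the same footing and leads to the question:

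> *How many neurons must be smooth, and how many layers are they worth?*

### 1.1 Our Contributions

We study depth-$L$ ReLU networks in which at most $m$ neurons, placed anywhere, use a smooth activation. The width $M$ tends to infinity, and $s^*(L,m)$ is the supremum of the orders $s$ for which the $L^2$ error is $O(M^{-2s/d})$.

- **The exchange rate.** We determine the order of $s^*(L,m)$ for all $L\ge6$ and $m\ge0$, and its leading constant for large $L$ and $m$ (Theorem 4.1). For example, $s^*\sim Lm^2/4$ when $d=1$, and $s^*\sim Lm$ when $d=2$. The constant does not depend on the activation. The impossibility half allows arbitrary real weights.

- **Optimal rates with boundedly many smooth neurons.** At depth 6, the rate of Liu et al. needs only $O_d((1+s)^{d/2})$ smooth neurons, whatever the accuracy, and this order is optimal for large $s$ (Theorems 4.2 and 6.1). Least squares over these networks is minimax optimal up to a logarithm (Theorem 5.1).

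- **A constraint on ordinary smooth networks.** Consider GELU, SiLU or softplus networks with polynomially bounded weights. When $L$ and $s/L$ are large, the optimal rate requires order $(s/L)^{d/2}$ unsaturated neurons at most inputs. This number also suffices, with a matching constant (Theorem 6.2).

The proofs have two main ingredients. The first is a localization argument showing that, on most small cubes, the whole network collapses to its $m$ smooth neurons (Appendix D). The second is a construction in which $m$ smooth neurons reproduce $(1-o(1))m^2/2$ prescribed Taylor coefficients, which is one for almost every pair of neurons (Appendix B.3).

**The roles of width, depth and smoothness.** In our construction, width stores the target. Depth locates the input in a cube of side about $M^{-L}$. The smooth neurons supply an approximation of order about $m^{2/d}$ on that cube. The resulting error is the side length raised to that order, which explains the product $Lm^{2/d}$.

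## 2 Related Work

**ReLU networks.** Counting linear pieces shows that depth $L$ limits the error on smooth non-affine targets to order $M^{-2(L-1)}$ (Yarotsky, 2017; Safran and Shamir, 2017; Petersen and Voigtlaender, 2018). This is the case $m=0$ of Theorem 6.1. That argument fails as soon as one neuron is smooth. Optimal rates are known when depth grows with the accuracy (Kohler and Langer, 2021) or with $s$ (Petersen and Voigtlaender, 2018; Lu et al., 2021). Nagler (2026) obtains the exact logarithmic factor at a depth depending on $s$ and $d$.

**Smooth and mixed activations.** Finite differences of a smooth activation produce monomials (Pinkus, 1999; Rolnick and Tegmark, 2018). Liu et al. (2026) use order $M$ neurons in this way. We borrow their two-scale table lookup, which also appears in Kohler and Langer (2021). Hon and Yang (2022) and Goverse et al. (2023) mix ReLUs with quadratic units, and Yang et al. (2023) confine such units to the last few layers. Li et al. (2026) determine a different trade-off, between width and weight size, for a purpose-built activation. We know of no earlier work that determines the approximation order in terms of the number of smooth neurons.

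**Circuit complexity.** Paterson and Stockmeyer (1973) showed that a general univariate polynomial of degree $r$ needs order $\sqrt r$ nonscalar multiplications. Their parameter count and their splitting of exponents underlie the exponent $2/d$ here. Our sharp constant is in the spirit of the asymptotically optimal Boolean circuits of Nechiporuk (1962) and Lupanov (1973). Tame geometry was applied to neural networks by Karpinski and Macintyre (1997), among others.

**Table 1.** Smoothness orders that receive the optimal rate, for fixed $d$.

| Reference | Depth | Smooth neurons | Range of $s$ |
|---|---|---|---|
| Lu et al. (2021), up to logarithms | $L$ | $0$ | $s^2\lesssim L$ suffices |
| Petersen and Voigtlaender (2018), counting nonzero weights | $L$ | $0$ | $s\log s\lesssim L$ suffices; $s\lesssim L$ is necessary |
| Liu et al. (2026) | $6$ | order $M$ | all $s$ |
| **This paper** | any $L\ge6$ | any $m$ | $s\lesssim L(m+1)^{2/d}$, necessary and sufficient |

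## 3 Preliminaries

**Notations.** We write $\Omega=[0,1]^d$, $\mathbb N=\{0,1,\dots\}$, $[q]=\{1,\dots,q\}$ and $\sigma(t)=\max\{t,0\}$. We use standard multi-index notation, and $\mathbf e_i$ is the $i$-th unit vector. For a set $A$, $|A|$ is its Lebesgue measure and $\#A$ its cardinality. Unless stated otherwise, constants may depend on $d,s,L,m$ and the activation. They never depend on the width, the target or the input distribution.

**The target function class.** Let $\mathcal F^s$ be the unit ball of $W^{s,\infty}(\Omega)$, which is a Hölder space when $s$ is not an integer. We use continuous representatives. By Taylor's theorem, there is $A_0=A_0(s,d)$ with the following property. For $f\in\mathcal F^s$ and $Q\subset\Omega$ of diameter at most $h$, some polynomial $p_Q$ of degree less than $\lceil s\rceil$, with coefficients in $[-A_0,A_0]$, satisfies

$$\sup_Q|f-p_Q|\le A_0h^s. \tag{1}$$

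**The neural network model.** A network of depth $L$ consists of $L$ affine maps separated by $L-1$ hidden layers. It is fully connected and has no skip connections. Let $\mathcal H_m^{\phi,L}(M,B)$ be the class of such networks $\mathbb R^d\to\mathbb R$ in which:

- every hidden layer has at most $M$ neurons;
- all weights and biases lie in $[-B,B]$;
- at most $m$ hidden neurons apply $\phi$, and the others apply $\sigma$.

We write $\mathcal H^{\phi,L}(M,B)$ when all hidden neurons apply $\phi$. Define

$$\mathcal E_s(L,m,M)=\sup_{f\in\mathcal F^s}\ \inf_{g\in\mathcal H_m^{\phi,L}(M,\infty)}\|f-g\|_{L^2(\Omega)},$$

$$s^*(L,m)=\sup\{s>0:\ \mathcal E_s(L,m,M)=O(M^{-2s/d})\text{ as }M\to\infty\}.$$

The networks have $O(M^2)$ parameters. By the usual entropy comparison, the benchmark $M^{-2s/d}$ is optimal up to logarithms when the weights are polynomially bounded.

**The activation assumptions.** The constructions use the first assumption below, and the lower bound uses the second. The third is needed only in Theorem 6.2.

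**Assumption 1 (Smoothness).** $\phi\in C^\infty(\mathbb R)$ is globally Lipschitz and non-polynomial.

**Assumption 2 (Tameness).** $\phi$ is definable in an o-minimal expansion of the real field.

**Assumption 3 (Tails).** $|\phi(t)-\sigma(t)|\le Ce^{-c|t|}$ for some $C,c>0$ and all $t$.

**Examples.** Sigmoid, tanh, SiLU, softplus and GELU satisfy Assumptions 1 and 2. Tameness follows from Wilkie (1996) for the first four and from Speissegger (1999) for GELU. The last three also satisfy Assumption 3. Appendix A.3 lists the consequences of tameness that we use.

## 4 Approximation Theory: Depth and Smoothness Multiply

Put

$$\kappa_d=\frac d2\Big(\frac{d!}2\Big)^{1/d}.$$

**Theorem 4.1 (Exchange rate).** *Let $\phi$ satisfy Assumptions 1 and 2. There are $c_d,C_d>0$, depending only on $d$, such that for all $L\ge6$ and $m\ge0$,*

$$c_d\,L(m+1)^{2/d}\le s^*(L,m)\le C_d\,L(m+1)^{2/d}.$$

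*Moreover,*

$$\lim_{\min\{L,m\}\to\infty}\frac{s^*(L,m)}{L\,m^{2/d}}=\kappa_d .$$

The proof, in Appendix D.3, combines Theorem 6.1 with the next theorem. Call $(L,m)$ **adequate for $s$** if there is a constant $C$ with the following property. For all $M\ge C$, all $f\in\mathcal F^s$ and all probability measures $\rho$ on $\Omega$, some $g\in\mathcal H_m^{\phi,L}(M,M^C)$ satisfies

$$\|g-f\|_{L^2(\rho)}\le CM^{-2s/d}.$$

Two ReLUs copy a signal, since $y=\sigma(y)-\sigma(-y)$. Hence adequacy persists when $L$ or $m$ increases.

**Theorem 4.2 (Construction).** *Let $\phi$ satisfy Assumption 1. Then $(L,m)$ is adequate for $s$ in each of the following cases.*

1. *$L\ge6$ and $m\ge6(\lceil\sqrt s\,\rceil+1)^d$.*
2. *$L\ge5$, $m\ge0$ and $s\le d(L-2)$.*
3. *For some integer $\ell\ge3$, we have $L\ge4\ell+7$, $m\ge m_0(d,\ell)$ and*
$$s\le(1-2/\ell)^{1/d}\,\kappa_d\,(L-4\ell-4)\,m^{2/d}.$$
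*Here $m_0(d,\ell)$ depends only on $d$ and $\ell$.*

Section 7.1 outlines the proof, and Appendix B gives it in full.

**Corollary 4.3 (Number of smooth neurons).** *Let $\phi$ satisfy Assumptions 1 and 2.*

1. *Fix $L\ge6$. A budget $m(M)$ gives $\mathcal E_s(L,m(M),M)=O(M^{-2s/d})$ for every $s$ if and only if $m(M)\to\infty$.*
2. *As $L\to\infty$ and $s/L\to\infty$, the least $m$ with $\mathcal E_s(L,m,M)=O(M^{-2s/d})$ is*
$$(1+o(1))\Big(\frac{s}{\kappa_dL}\Big)^{d/2}. \tag{2}$$

In this regime, doubling the depth divides the required number of smooth neurons by $2^{d/2}$.

**Remark 4.4 (Uniform approximation).** In every case of Theorem 4.2, the same rate holds in $L^\infty(\Omega)$ with depth $L+2d+1$ and $(2d+1)m$ smooth neurons; see Appendix B.4. The ceiling for uniform approximation therefore also has order $L(m+1)^{2/d}$ when $L\ge2d+7$.

## 5 Learning Theory: Optimal Risk with Few Smooth Neurons

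Suppose that $y_i=f(x_i)+\varepsilon_i$ for $i\in[n]$. The $x_i$ are drawn independently from a distribution $\rho$ on $\Omega$, and the $\varepsilon_i$ are independent standard Gaussians, independent of the $x_i$. Let $\widehat f_n$ be a least-squares estimator over the networks in $\mathcal H_m^{\phi,L}(M_n,B_n)$, with outputs clipped to $[-1,1]$.

**Theorem 5.1.** *Let $\phi$ satisfy Assumption 1, and let $(L,m)$ be adequate for $s$ with constant $C$. Take $M_n=\lceil n^{d/(4s+2d)}\rceil$ and $B_n=M_n^C$. Then, uniformly in $f\in\mathcal F^s$, $\rho$ and $n\ge2$,*

$$\mathbb E\|\widehat f_n-f\|_{L^2(\rho)}^2\lesssim n^{-2s/(2s+d)}\log n .$$

This is the minimax rate of Stone (1982) up to the logarithm. The number of smooth neurons does not grow with the sample size. The proof is in Appendix C.

## 6 The Bottleneck for Few Smooth Neurons

Define

$$P_m=\frac{(m+1)(m+2d+2)}2,\qquad r_m=\min\Big\{r\in\mathbb N:\binom{r+d}d>P_m\Big\}.$$

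Here $P_m$ is the number of parameters of $m$ neurons joined by all possible forward connections. The integer $r_m$ is the first degree at which a polynomial has more than $P_m$ coefficients.

**Theorem 6.1 (Lower bound).** *Let $\phi$ satisfy Assumption 2, and let $L\ge2$, $m\ge0$ and $s>0$. There is $c>0$ such that, for all $M\ge1$,*

$$\mathcal E_s(L,m,M)\ge c\,M^{-(L-1)r_m}.$$

*In particular, $s^*(L,m)\le\frac d2(L-1)r_m$.*

The hard targets are ordinary polynomials. Almost every polynomial of degree $r_m$ obeys this bound for large $M$, up to a factor $\log^2M$ (Proposition D.3).

**Networks in which every neuron is smooth.** Far from the origin, a GELU neuron acts as a ReLU. For $g\in\mathcal H^{\phi,L}(M,B)$, call a neuron *unsaturated at $x$* if its pre-activation lies in $[-\log^2M,\log^2M]$. Let $\mathrm{uns}_g(x)$ be the number of such neurons. Different inputs may use different neurons.

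Call $(g_M)$ a *rate-optimal sequence* for $f\in\mathcal F^s$ if, for some $C$ and all large $M$,

$$g_M\in\mathcal H^{\phi,L}(M,M^C),\qquad \|g_M-f\|_{L^2(\Omega)}\le CM^{-2s/d}.$$

**Theorem 6.2 (Unsaturated neurons).** *Let $\phi$ satisfy Assumptions 1–3.*

1. *If $s>\frac d2(L-1)r_m$, there is $f\in\mathcal F^s$ for which every rate-optimal sequence satisfies $|\{x\in\Omega:\mathrm{uns}_{g_M}(x)\le m\}|\to0$.*
2. *If $(L,m)$ is adequate for $s$, every $f\in\mathcal F^s$ has a rate-optimal sequence with $|\{x\in\Omega:\mathrm{uns}_{g_M}(x)\le m\}|\to1$.*

Thus (2) is also the number of unsaturated neurons that the optimal rate requires at a typical input. Both theorems are proved in Appendix D.

**Remark 6.3 (Some tameness is necessary).** The following example uses an idea of Maiorov and Pinkus (1999). Let $p_1,p_2,\dots$ enumerate the univariate polynomials with rational coefficients. Start with a smooth step that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Add small disjoint bumps so that $\phi(4j+x)=1+\epsilon_jp_j(x)$ for $x\in[0,1]$, with $\epsilon_j>0$. If $\epsilon_j$ decays fast enough, Assumption 1 holds. One neuron then represents each $p_j$, so $s^*(2,1)=\infty$ for $d=1$.

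## 7 Proof Sketches

### 7.1 Proof Sketch of Theorem 4.2

The first $J$ layers extract $J$ digits of each input coordinate in a base $N\asymp M$. They also look up the digits of a local Taylor polynomial of $f$. The Taylor coefficients at the rounded input are then polynomials in these digits.

One ReLU layer of width $O(N)$ can multiply a real signal exactly by any polynomial of bounded degree in the digits. The ReLUs can therefore give the smooth neurons a different set of connection weights on every cube of side $N^{-J}$.

It remains to make nearly all $m^2/2$ connections useful. We split the smooth neurons into $\ell$ groups, each of which does two jobs. At leading order, a group produces a list of monomials. Through a small perturbation of its inputs, it also multiplies monomials by linear combinations of the outputs of earlier groups. We choose the exponents so that these products match arbitrary Taylor data of degree less than $r$, where

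$$r^d/d!\approx(1-1/\ell)\,m^2/2 .$$

The resulting error is $O(N^{-2s/d}+N^{-Jr})$.

### 7.2 Proof Sketch of Theorem 6.1

On a region where no ReLU changes state, the network belongs to a fixed family with $P_m$ parameters. Tameness bounds the complexity of the surfaces on which the next layer changes state. Each layer therefore shrinks the side of a typical region by a factor $O(M)$. So on most cubes of side $h\asymp M^{-(L-1)}$, the network is a single member of the family. A dimension count keeps a random polynomial of degree $r_m$ at distance of order $h^{r_m}$ from the whole family.

## 8 Conclusions

Depth and the number of smooth neurons determine the smoothness ceiling through the product $Lm^{2/d}$, with a leading constant shared by the standard smooth activations. The same count describes how many neurons of a GELU network must operate outside the ReLU regime.

We have determined the leading constant in $L^2$ when both $L$ and $m$ are large. For fixed $L$, for fixed $m$, and in the uniform norm, we obtain only the order. The constants in the error bounds and the exponent of the weight bound are not optimized. It also remains to find the sharp number of unsaturated neurons for sigmoid networks, whose saturated neurons cannot pass on a real signal.

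# Appendix

## A Technical Preliminaries

### A.1 Taylor Gates

A smooth non-polynomial function has a point $t_0$ at which $\phi^{(j)}(t_0)\ne0$ for every $j$ (Corominas and Sunyer i Balaguer, 1954). Fix such a point.

Let $\Lambda\subset\mathbb N^k$ be a finite *lower set*: if $\mu\in\Lambda$ and $\lambda\le\mu$ coordinatewise, then $\lambda\in\Lambda$. For $Y=(Y_\nu)_{\nu\in\Lambda\setminus\{0\}}$, put

$$F_Y(\tau)=\phi\Big(t_0+\sum_{\nu\in\Lambda\setminus\{0\}}Y_\nu\tau^\nu\Big),\qquad\tau\in\mathbb R^k .$$

The **Taylor gate** of shape $\Lambda$ is the polynomial map

$$Y\longmapsto\big(\partial^\mu F_Y(0)/\mu!\big)_{\mu\in\Lambda}.$$

Its *cost* is $\#\Lambda$. If $Y_{\mathbf e_i}=y_i$ and all other inputs vanish, the outputs are nonzero multiples of the monomials $y^\mu$, $\mu\in\Lambda$. In particular, a product of $k$ numbers costs $2^k$.

**Lemma A.1.** *Let $A\ge1$, $\|Y\|_\infty\le A$ and $0<h\le1/A$. For every $\mu\in\Lambda$,*

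$$\Big|h^{-|\mu|}\sum_{\lambda\le\mu}(-1)^{|\mu-\lambda|}\binom\mu\lambda F_Y(h\lambda)-\partial^\mu F_Y(0)\Big|\le C_{\Lambda,\phi}\,A^{|\mu|+1}h .$$

*Proof.* The difference quotient is a weighted average of $\partial^\mu F_Y$ over the box $\prod_i[0,h\mu_i]$. Since $Ah\le1$, the argument of $\phi$ stays in a fixed compact interval on this box. By the chain rule, the derivatives of $F_Y$ of order $|\mu|+1$ are $O(A^{|\mu|+1})$ there. The mean value theorem gives the claim. ∎

Each $F_Y(h\lambda)$ is one neuron whose pre-activation is affine in $Y$. Hence one layer of $\#\Lambda$ smooth neurons approximates all outputs of the gate together.

### A.2 Interpolation Sets

Call $E\subset\mathbb R^d$ **$r$-full** if no nonzero polynomial of degree less than $r$ vanishes on $E$. In dimension zero, with $r\ge1$, this means that $E$ is nonempty. The next lemma is classical.

**Lemma A.2.** *Let $\xi_0,\dots,\xi_{r-1}$ be distinct. If each slice $\{y:(\xi_j,y)\in E\}$ is $(r-j)$-full, then $E$ is $r$-full. In particular, the triangular grid*

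$$\{(\xi_{j_1},\dots,\xi_{j_d}):j_1+\dots+j_d<r\}$$

*is $r$-full.*

*Proof.* Let $\pi$ have degree less than $r$ and vanish on $E$. Then $\pi(\xi_0,\cdot)\equiv0$, so $\pi=(x_1-\xi_0)\pi_1$ with $\deg\pi_1<r-1$. The quotient vanishes on the other slices. Repeating this step gives $\pi=0$. The second claim follows by induction on $d$. ∎

### A.3 Tame Geometry

We use three standard facts about o-minimal structures (van den Dries, 1998, Chapters 1, 3 and 4). A *definable family* is the collection of fibers of one definable set.

- Sets obtained from definable sets by first-order formulas are definable. This includes images and boundaries.
- The members of a definable family have uniformly boundedly many connected components.
- The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$. So does the image of a definable map $\mathbb R^P\to\mathbb R^k$ with $P<k$. Such sets are Lebesgue-null.

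The next estimate is also standard; compare Yomdin and Comte (2004).

**Lemma A.3.** *Let $\{S_t\}$ be a definable family of null subsets of $\mathbb R^k$. There is a constant $C$ with the following property. If any axis-parallel cube is cut into $j^k$ equal closed subcubes, each $S_t$ meets at most $Cj^{k-1}$ of them.*

*Proof.* Let $b$ bound the number of components of $S_t\cap F$, over all $t$ and all axis-parallel affine subspaces $F$. Since $S_t$ is null, we can translate the grid so that no vertex lies in $S_t$. Cover the original cube by $(j+1)^k$ translated subcubes. Each meets at most $3^k$ original subcubes, so it suffices to count translated subcubes that meet $S_t$.

In such a subcube, choose a face of least dimension $i$ that meets $S_t$. Then $i\ge1$, and the relative boundary of the face misses $S_t$. Its relative interior therefore contains a whole component of $S_t\cap F$, where $F$ is its affine hull. Each $F$ contains at most $b$ such faces, and there are at most $\binom ki(j+2)^{k-i}$ choices of $F$. Every face belongs to at most $2^k$ subcubes. Summing over $i\ge1$ proves the lemma. ∎

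## B Approximation Theory: Proofs and Technical Details

Throughout this appendix, $N=K^d$ for a large integer $K$. A *digit* is an element of $\{0,\dots,N-1\}$. All networks will have width $O(N)$.

### B.1 Multiplication by Polynomials in the Digits

**Lemma B.1 (Selection).** *One ReLU layer with $2(k+1)$ neurons outputs $y_i$, given an integer $i\in\{0,\dots,k\}$ and reals $y_0,\dots,y_k\in[-A,A]$.*

*Proof.* Put $y_{-1}=0$. Then

$$y_i=\sum_{j=0}^k\Big[\sigma\big(4A(i-j+\tfrac12)+y_j-y_{j-1}\big)-\sigma\big(4A(i-j+\tfrac12)\big)\Big].$$

Indeed, the bracket equals $y_j-y_{j-1}$ for $j\le i$ and vanishes for $j>i$. ∎

**Lemma B.2 (Digit products).** *Let $\xi$ be a vector of $O(1)$ digits. Let $W$ be a polynomial of degree $O(1)$ with coefficients of size $N^{O(1)}$. One ReLU layer of width $O(N)$, with weights of size $N^{O(1)}$, computes $W(\xi)y$ exactly for $y$ in any prescribed range $|y|\le N^{O(1)}$.*

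*Proof.* By polarization,

$$\xi^\alpha=\frac1{|\alpha|!}\sum_{\lambda\le\alpha}(-1)^{|\alpha-\lambda|}\binom\alpha\lambda(\lambda\cdot\xi)^{|\alpha|}.$$

So $W(\xi)y$ is a linear combination of $O(1)$ terms $(\lambda\cdot\xi)^jy$. Each $\lambda\cdot\xi$ is an integer between $0$ and $O(N)$. Apply Lemma B.1 with this index and with $y_i=i^jy$. ∎

We describe the constructions as **programs**. A program takes $x\in\Omega$ and a digit vector $\xi$, and proceeds in rounds. Each round applies Taylor gates and digit products $y\mapsto W(\xi)y$ to affine functions of the inputs and of the results of earlier rounds. The output is another such affine function.

The numbers of digits and operations, the gate shapes and the degrees are independent of $N$. All coefficients have size $N^{O(1)}$. The *cost* of a program is the total cost of its Taylor gates.

**Lemma B.3 (Programs are networks).** *Consider a program of cost $m$, and fix $k>0$. There is a network $\Gamma$ with one hidden layer per round, $m$ smooth neurons, width $O(N)$ and weights of size $N^{O(1)}$ that computes the program to within $N^{-k}$.*

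*Proof.* Use Lemma B.2 for digit products and Lemma A.1, with a common step $h$, for gates. Copy the inputs and earlier results with pairs of ReLUs. The digits remain exact.

Every operation is a polynomial map of bounded degree. Hence all exact intermediate values have size $N^{O(1)}$, and so do the Lipschitz constants of the operations near those values. Let $\epsilon_j$ be the largest error after round $j$. While $\epsilon_j\le1$,

$$\epsilon_{j+1}\le N^{O(1)}(\epsilon_j+h),$$

with an exponent independent of $h$. Taking $h=N^{-C}$ with $C$ large gives the required accuracy. Merging consecutive affine maps leaves all weights of size $N^{O(1)}$. ∎

### B.2 Extraction of the Digits

Fix $f\in\mathcal F^s$, an integer $J\ge3$ and a shift $\theta\in[0,2N^{-J})$. Put $\tilde x_i=(x_i+\theta)/2\in[0,1)$.

The values $\lfloor K^2\tilde x_i\rfloor$ partition $\Omega$ into at most $N^2$ cells of diameter $O(N^{-2/d})$. On each cell, take the polynomial from (1). Round each coefficient, with error $O(N^{-2s/d})$, to the form

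$$A_0\Big(2\sum_{j=1}^{\lceil2s/d\rceil}\chi_jN^{-j}-1\Big)$$

with digits $\chi_j$.

Let $\xi(x)$ consist of all the digits $\chi_j$ for the cell of $x$, together with the first $J$ base-$N$ digits of every $\tilde x_i$. These digits specify a rounded polynomial $p_\xi$ and a rounded input $\bar x$, where

$$\bar x_i=2N^{-J}\lfloor N^J\tilde x_i\rfloor-\theta .$$

Both $\bar x$ and the coefficients of $p_\xi$ are affine functions of $\xi$ with bounded values. For $\xi=\xi(x)$,

$$|f(x)-p_\xi(x)|\lesssim N^{-2s/d},\qquad u:=x-\bar x\in[0,2N^{-J})^d. \tag{3}$$

For $\delta\in(0,1/2)$, call $x$ **regular** if $\operatorname{dist}(N^J\tilde x_i,\mathbb Z)\ge\delta$ for every $i$.

**Lemma B.4.** *A ReLU network with $J$ hidden layers, width $O(N)$ and weights of size $(N/\delta)^{O(1)}$ outputs $(x,\xi(x))$ at every regular $x$. On all of $\Omega$, its outputs have size $N^{O(1)}$, uniformly in $\delta$ and $\theta$.*

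*Proof.* Put $\delta'=\delta N^{-J}$. For $b\in\{K,N\}$, define

$$\operatorname{St}_b(y)=\sum_{j=1}^{b-1}\Big[\sigma\Big(\frac{y-j}{\delta'}+1\Big)-\sigma\Big(\frac{y-j}{\delta'}\Big)\Big].$$

This function always lies in $[0,b-1]$. It equals $\lfloor y\rfloor$ when $y\in[0,b)$ and $\operatorname{dist}(y,\mathbb Z)\ge\delta'$.

If $x$ is regular and $b^j$ divides $N^J$, then $\operatorname{dist}(b^j\tilde x_i,\mathbb Z)\ge\delta'$. Layer $j$ can therefore compute the $j$-th base-$b$ digit of $\tilde x_i$ as

$$\zeta_{i,j}=\operatorname{St}_b\Big(b^j\tilde x_i-\sum_{j'<j}b^{j-j'}\zeta_{i,j'}\Big).$$

Do this for $b=N$ and $j\le J$, and in parallel for $b=K$ and $j\le2$.

For $j=1,2$, combine the $j$-th base-$K$ digits into

$$I_j=\sum_iK^{i-1}\zeta_{i,j}\in\{0,\dots,N-1\}.$$

The pair $(I_1,I_2)$ identifies the cell. Each coefficient digit is thus an entry $T(I_1,I_2)$ of one of $O(1)$ tables of size $N\times N$.

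Layer 2 computes $\mathbf 1[I_1\ge j]=\sigma(I_1-j+1)-\sigma(I_1-j)$ for all $j<N$. Every entry of the row $T(I_1,\cdot)$ is an affine function of these values. Layer 3 selects entry $I_2$ by Lemma B.1.

Finally, the staircases have bounded outputs, and the lookup is a function of $(I_1,I_2)$ that does not involve $\delta$. This gives the bound on all of $\Omega$. ∎

### B.3 Matching Taylor Polynomials at the Optimal Cost

Fix integers $\ell\ge3$ and $R\ge1$. List the multi-indices $\beta\in\mathbb N^d$ with $|\beta|<R$ as $\beta^1,\dots,\beta^q$, where $q=\binom{R+d-1}d$. For a large integer $D$, independent of $N$, put

$$r=RD,\qquad b=\lceil\sqrt D\,\rceil+1,\qquad k_1=\Big\lceil\sqrt{D\big/\big(q\tbinom\ell2\big)}\,\Big\rceil,\qquad k_2=\dots=k_d=b-1 .$$

Write $k=(k_1,\dots,k_d)$ and $\mathcal K=\prod_i[k_i]$. Let $E\subset\mathbb N^d$ consist of the exponents

$$\gamma(a,t,\nu;a',t',\nu')=b^a\nu+b^{a'}\nu'+b^\ell\big(t\,\mathbf e_1+q\beta^{t'}\big), \tag{4}$$

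where $0\le a<a'<\ell$, $\ t,t'\in[q]$ and $\nu,\nu'\in\mathcal K$. Put $z=(1+u_1,\dots,1+u_d)$.

**Lemma B.5.** *There is a linear map $(A_\alpha)_{|\alpha|<r}\mapsto(W_\gamma)_{\gamma\in E}$ such that*

$$\sum_{\gamma\in E}W_\gamma z^\gamma=\sum_{|\alpha|<r}A_\alpha u^\alpha+(\text{terms of degree at least }r\text{ in }u).$$

*Proof.* The coefficient of $u^\alpha$ in $z^\gamma$ is $\binom\gamma\alpha$. As functions of $\gamma$, these binomials with $|\alpha|<r$ form a basis of the polynomials of degree less than $r$. The matrix $\big(\binom\gamma\alpha\big)_{\alpha,\gamma}$ therefore has full row rank exactly when $E$ is $r$-full. We verify this condition.

Among the lowest $\ell$ base-$b$ digits of $\gamma_1$, exactly two are nonzero. They determine $a,a',\nu_1,\nu_1'$. The quotient $\lfloor\gamma_1/b^\ell\rfloor=t+q\beta_1^{t'}$ determines $t$ and $\beta^{t'}_1$.

For $0\le j<R$, let $X_j$ be the set of first coordinates that arise with $\beta_1^{t'}=j$. These sets are disjoint, and

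$$\#X_j=\tbinom\ell2\,k_1^2\,q\ge D .$$

Fix a point of $X_j$, which fixes $a$ and $a'$. The slice of $E$ over this point is

$$\bigcup_{\beta_2+\dots+\beta_d<R-j}Y_{\beta_2}\times\dots\times Y_{\beta_d},\qquad Y_i=\{b^av+b^{a'}v'+b^\ell qi:\ v,v'\in[b-1]\}.$$

The sets $Y_i$ are disjoint and have at least $D$ elements each. Form a sequence, indexed from zero, by listing $D$ elements of $Y_0$, then $D$ elements of $Y_1$, and so on. If $j_2+\dots+j_d<(R-j)D$, then $\sum_i\lfloor j_i/D\rfloor<R-j$. The slice thus contains a triangular grid and is $(R-j)D$-full. For $d=1$, the slice is simply nonempty.

Now list $D$ elements of each of $X_0,\dots,X_{R-1}$ in the same way. The slice over element number $i$ is $(r-i)$-full, because $(R-\lfloor i/D\rfloor)D\ge r-i$. Lemma A.2 shows that $E$ is $r$-full. ∎

Reading the digits of the other coordinates in the same way shows that the parametrization (4) is injective.

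**Lemma B.6.** *Let the $W_\gamma=W_\gamma(\xi)$ be polynomials as in Lemma B.2 whose values on digit vectors are bounded independently of $N$. Let $u\in[0,1]^d$ be affine in $(x,\xi)$, and let $\eta$ be a fixed negative power of $N$. There is a program with $4\ell+3$ rounds that outputs*

$$\sum_{\gamma\in E}W_\gamma z^\gamma+O(\eta).$$

*Its cost $m_D$ depends only on $d,\ell,R,D$ and satisfies*

$$\lim_{D\to\infty}\frac{m_D^2}{r^d}=\frac{2\ell}{\ell-1}\cdot\frac{(q+1)^2}{qR^d}. \tag{5}$$

*Proof.* **Step 1: auxiliary monomials.** For $0\le a<\ell$, $i\in[d]$ and $t\in[q]$, we first compute

$$y_{a,i}=z_i^{b^a},\qquad w_t=z_1^{b^\ell t},\qquad v_t=z^{b^\ell q\beta^t},\qquad\omega_{a,t}=w_t\,y_a^k,$$

where $y_a=(y_{a,1},\dots,y_{a,d})$. The number of these monomials is independent of $D$. For large $D$, all their exponents are below $b^{\ell+1}$.

Put $b_0=\lceil\sqrt b\,\rceil$. For each coordinate, $2\ell+2$ successive gates of shape $\{0,\dots,b_0\}$ give all powers $z_i^{jb_0^p}$ with $j\le b_0$ and $p<2\ell+2$. Writing exponents in base $b_0$ expresses each required monomial as a product of $d(2\ell+2)$ such powers. One more round computes these products.

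This step takes $2\ell+3$ rounds. For fixed $d,\ell,R$, its cost is $O(D^{1/4})$.

**Step 2: the main gates.** For $a=0,\dots,\ell-1$ in turn, we produce signals

$$U_{a,t,\nu}=w_t\,y_a^\nu+O(\eta),\qquad t\in[q],\ \nu\in\mathcal K, \tag{6}$$

and further signals $V_{a,t}$. At stage $a'\ge1$, one round of digit products gives

$$S_{a',t',\nu'}=\sum_{a<a'}\ \sum_{t\in[q]}\ \sum_{\nu\in\mathcal K}W_{\gamma(a,t,\nu;a',t',\nu')}\,U_{a,t,\nu}. \tag{7}$$

Set $S_{0,t,\nu}=0$. By (6) for the earlier stages, these sums are bounded independently of $N$.

Put $c_\nu=\phi^{(|\nu|+1)}(t_0)/\nu!\ne0$. Stage $a$ ends with one Taylor gate in the variables $(\tau,\zeta)\in\mathbb R^d\times\mathbb R^q$, of shape

$$\Lambda=\prod_i\{0,\dots,k_i\}\times\{0,\mathbf e_1,\dots,\mathbf e_q\}.$$

We choose its inputs so that the function being expanded is

$$\phi\Big(t_0+y_a\cdot\tau+\sum_{t=1}^q\zeta_t\Big[w_t+\eta\sum_{\nu\in\mathcal K}c_\nu^{-1}S_{a,t,\nu}\,\tau^{k-\nu}\Big]\Big).$$

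These inputs are affine functions of results already computed.

The derivative in $\zeta_t$ at $\zeta=0$ is the square bracket multiplied by $\phi'(t_0+y_a\cdot\tau)$. The latter factor has formal Taylor series $\sum_\mu c_\mu y_a^\mu\tau^\mu$. Let $G_{a,t,\mu}$ be the gate output that gives the coefficient of $\zeta_t\tau^\mu$. Then

$$G_{a,t,\mu}=c_\mu w_ty_a^\mu+O(\eta)\qquad(\mu\le k).$$

For $\mu=k$ we have the exact identity

$$G_{a,t,k}=c_k\,\omega_{a,t}+\eta\sum_{\nu\in\mathcal K}S_{a,t,\nu}\,y_a^\nu .$$

Thus $U_{a,t,\nu}:=G_{a,t,\nu}/c_\nu$ satisfies (6), and the same gate also provides

$$V_{a,t}:=\frac{G_{a,t,k}-c_k\,\omega_{a,t}}\eta=\sum_{\nu\in\mathcal K}S_{a,t,\nu}\,y_a^\nu. \tag{8}$$

This step takes $2\ell-1$ rounds and costs $\ell(q+1)\prod_i(k_i+1)$.

**Step 3: the output.** One round of $q$ products, at total cost $4q$, gives

$$\sum_{t'}v_{t'}\sum_{a'}V_{a',t'} .$$

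By (4), $w_t\,y_a^\nu\,y_{a'}^{\nu'}\,v_{t'}=z^{\gamma(a,t,\nu;a',t',\nu')}$. Hence (6)–(8) show that the output is $\sum_\gamma W_\gamma z^\gamma+O(\eta)$.

There are $4\ell+3$ rounds in total. As $D\to\infty$,

$$m_D\sim\ell(q+1)\,D^{d/2}\big(q\tbinom\ell2\big)^{-1/2},$$

which gives (5). ∎

### B.4 Proof of Theorem 4.2

In each case we give a program whose output at $(x,\xi(x))$ is $p_\xi(x)+O(N^{-2s/d})$.

**Case 1.** Take $J=3$ and $k=\lceil\sqrt s\,\rceil$. Following Paterson and Stockmeyer, write

$$p_\xi(x)=\sum_{\nu'}x^{k\nu'}\sum_\nu A_{\nu+k\nu'}(\xi)\,x^\nu,\qquad\nu,\nu'\in\{0,\dots,k-1\}^d,$$

where the $A_\alpha(\xi)$ are the coefficients of $p_\xi$. This is possible because $\deg p_\xi<k^2$.

Two successive gates of shape $\{0,\dots,k\}^d$ give all $x^\nu$ and all $x^{k\nu'}$. A round of digit products gives the inner sums, and a round of $k^d$ products gives $p_\xi(x)$. The cost is $2(k+1)^d+4k^d\le6(k+1)^d$.

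The first two rounds use no digits, so they run alongside the network of Lemma B.4. There are five hidden layers in total.

**Case 2.** Take $J=L-2$. One round of digit products gives

$$p_\xi(\bar x)+\nabla p_\xi(\bar x)\cdot u=p_\xi(x)+O(N^{-2J}).$$

The cost is zero, and $2J\ge2s/d$.

**Case 3.** As $R\to\infty$, we have $(q+1)^2/(qR^d)\to1/d!$. Fix $R=R(d,\ell)$ so that the limit in (5) is strictly less than $2\ell/((\ell-2)\,d!)$. Take

$$D=\Big\lceil R^{-1}\big((1-2/\ell)\,d!\,m^2/2\big)^{1/d}\Big\rceil,\qquad J=L-4\ell-4\ge3 .$$

By (5), $m_D\le m$ once $m\ge m_0(d,\ell)$. The hypothesis on $s$ gives $Jr\ge2s/d$.

Apply Lemma B.5 to $A_\alpha=\partial^\alpha p_\xi(\bar x)/\alpha!$. The resulting $W_\gamma$ are polynomials in $\xi$ with bounded degrees, coefficients and values. The difference

$$p_\xi(\bar x+u)-\sum_\gamma W_\gamma z^\gamma$$

is a polynomial in $u$ of bounded degree, with bounded coefficients and no term of degree below $r$. By (3), it is $O(N^{-Jr})$. Now use Lemma B.6 with $\eta=N^{-Jr}$. There are $J+4\ell+3=L-1$ hidden layers in total.

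**Assembly.** Convert the program into a network $\Gamma$ by Lemma B.3, with accuracy $N^{-2s/d}$. Feed it the outputs of Lemma B.4, and call the result $g$. By (3),

$$|g(x)-f(x)|\lesssim N^{-2s/d}\qquad\text{at every regular }x. \tag{9}$$

The network $\Gamma$ does not depend on $\delta$, and both activations are Lipschitz. Hence $|g|\le N^{C_1}$ on $\Omega$, with $C_1$ independent of $\delta$ and $\theta$. Choose $\delta=N^{-2C_1-4s/d}$.

If $\theta$ is uniform on $[0,2N^{-J})$, then each $N^J\tilde x_i$ is uniform modulo 1. A fixed $x$ is therefore irregular with probability at most $2d\delta$. By Fubini's theorem, some $\theta$ gives the irregular set $\rho$-measure at most $2d\delta$. For this shift,

$$\|g-f\|_{L^2(\rho)}\lesssim N^{-2s/d}.$$

The weights have size $N^{O(1)}$, and the width is at most $C_2N$ for a constant $C_2$. Taking $K=\lfloor(M/C_2)^{1/d}\rfloor$ completes the proof. ∎

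**Proof of Remark 4.4.** We use the median device of Lu et al. (2021) and Siegel (2023). Take $\delta=1/(4d+2)$, and build $2d+1$ copies of $g$ with shifts

$$\theta_j=\frac{2N^{-J}j}{2d+1},\qquad 0\le j\le2d .$$

Each coordinate of $x$ violates regularity for at most one shift. At least $d+1$ copies therefore satisfy (9), and so does the median of all copies. Odd–even transposition sort computes the median with $2d+1$ ReLU layers. ∎

## C Learning Theory: Proof of Theorem 5.1

We use Lemma 4 of Schmidt-Hieber (2020) in the following form. Suppose that $f$ and all members of a class $\mathcal G$ take values in $[-1,1]$. Then the least-squares estimator over $\mathcal G$ satisfies, for every $\tau\in(0,1]$,

$$\mathbb E\|\widehat f_n-f\|_{L^2(\rho)}^2\lesssim\inf_{g\in\mathcal G}\|g-f\|_{L^2(\rho)}^2+\frac{1+\log\mathcal N(\tau,\mathcal G,\|\cdot\|_\infty)}n+\tau,$$

where $\mathcal N$ is the covering number.

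There are at most $2^{LM_n}$ placements of the smooth neurons. For each placement, the network has $O(M_n^2)$ parameters. Both activations are Lipschitz, so induction over the layers shows that the output on $\Omega$ is $(M_nB_n)^{O(1)}$-Lipschitz in these parameters. A grid in parameter space gives

$$\log\mathcal N(1/n,\mathcal G,\|\cdot\|_\infty)\lesssim M_n^2\log n .$$

Clipping increases neither the covering number nor the distance to $f$. By adequacy, the risk for large $n$ is

$$O\big(M_n^{-4s/d}+M_n^2\,n^{-1}\log n\big)=O\big(n^{-2s/(2s+d)}\log n\big).$$

For the remaining $n$, the risk is at most 4. ∎

## D Lower Bounds: Proofs and Technical Details

### D.1 Localization to Small Cubes

Fix $L$ and $m$, and write $r=r_m$ and $d_r=\binom{r+d}d>P_m$. Let $\mathcal P=[-1,1]^{d_r}$ be the set of polynomials of degree at most $r$ with coefficients in $[-1,1]$. We give it the uniform probability measure.

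A **circuit** is a function $G:\mathbb R^d\to\mathbb R$ of the form

$$y_j=\phi\big(A_j(x,y_1,\dots,y_{j-1})\big)\quad(j\in[m]),\qquad G(x)=A_{m+1}(x,y_1,\dots,y_m),$$

with affine maps $A_j$. It has $\sum_{j=1}^{m+1}(d+j)=P_m$ parameters. Under Assumption 2, it is definable jointly in $x$ and these parameters.

Call a cube $Q$ **$\varepsilon$-easy for $p$** if some circuit $G$ satisfies $\sup_Q|G-p|\le\varepsilon$.

**Lemma D.1.** *There is a constant $C$ such that, for every axis-parallel cube $Q\subset\Omega$ of side $h$ and every $\eta>0$,*

$$\Pr_{p\in\mathcal P}\big[Q\text{ is }\eta h^r\text{-easy for }p\big]\le C\eta .$$

*Proof.* Let $x_Q$ be the lower corner of $Q$. Let $I_Q$ denote interpolation by polynomials of degree at most $r$ at the $d_r$ points $x_Q+h\alpha/r$, $|\alpha|\le r$. It is well defined by Lemma A.2.

By rescaling, the coefficients of $I_QF$ in the basis $((x-x_Q)/h)^\alpha$ are $O(\sup_Q|F|)$. Its coefficients in the basis $x^\alpha$ are therefore at most $C_0h^{-r}\sup_Q|F|$, with $C_0=C_0(r,d)$.

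The sets

$$S_Q=\{I_QG:G\text{ is a circuit}\}\subset\mathbb R^{d_r}$$

form a definable family indexed by $(x_Q,h)$. They are null because $P_m<d_r$. If $Q$ is $\eta h^r$-easy for $p$, then $p=I_Qp$ lies within sup-distance $C_0\eta$ of $S_Q$.

We may assume that $C_0\eta\le1$. Apply Lemma A.3 to $[-2,2]^{d_r}$ with $j=\lfloor1/(C_0\eta)\rfloor$. The polynomials in question are covered by $O(j^{d_r-1})$ cubes of side $6/j$. Their total volume is $O(1/j)=O(\eta)$. ∎

To treat Theorems 6.1 and 6.2 together, we use **switching networks**. Each hidden neuron of such a network has a threshold $T\in[0,\infty]$. At pre-activation $z$, it is in one of three states:

- *curved* if $|z|<T$, with output $\phi(z)$;
- *linear* if $z\ge T$, with output $z$;
- *off* otherwise, with output $0$.

The thresholds $0$ and $\infty$ give ReLU and $\phi$, respectively. For a switching network $g$, put

$$A(g,p,\varepsilon)=\{x\in\Omega:\text{ at most }m\text{ neurons are curved at }x,\text{ and }|g(x)-p(x)|\le\varepsilon\}.$$

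**Lemma D.2.** *For every $\delta>0$ there is an integer $k$, independent of $M$, with the following property. Let $g$ be a switching network of depth $L$ and width at most $M$, with arbitrary weights and thresholds. Let $p\in\mathcal P$ and $\varepsilon>0$. Then, apart from a set of measure at most $\delta$, the set $A(g,p,\varepsilon)$ is covered by the cubes that are $\varepsilon$-easy for $p$ in the uniform grid of mesh*

$$h=k^{-L}M^{-(L-1)}.$$

*Proof.* For $0\le l\le L-1$, we construct a family $\mathcal Q_l$ of closed grid cubes of side $(kM)^{-l}$. On each of them, every neuron in the first $l$ layers has a constant state, and at most $m$ of these neurons are curved. Start with $\mathcal Q_0=\{\Omega\}$.

Let $Q\in\mathcal Q_l$ with $l<L-1$. On $Q$, the linear and off neurons of the first $l$ layers can be absorbed into affine maps. Every pre-activation in layer $l+1$ therefore agrees on $Q$ with a circuit $G$.

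The state of that neuron is constant on each connected subset of $Q$ that avoids

$$Z_{G,T}=\partial\{|G|<T\}\cup\partial\{G\ge T\}.$$

This set is empty if $T=\infty$. For finite $T$, the sets $Z_{G,T}$ form a definable family of null sets that depends only on $d,m,\phi$.

Cut $Q$ into $(kM)^d$ subcubes. Discard those that meet one of the at most $M$ sets $Z_{G,T}$. By Lemma A.3, the discarded fraction is at most $M\cdot C/(kM)=C/k$. Also drop the subcubes on which more than $m$ neurons of the first $l+1$ layers are curved, since they are disjoint from $A(g,p,\varepsilon)$. The remaining subcubes, over all $Q$, form $\mathcal Q_{l+1}$.

On each $Q\in\mathcal Q_{L-1}$, the output $g$ itself agrees with a circuit $G$. Cut $Q$ into $k^d$ subcubes, and discard those that meet $\partial\{|G-p|\le\varepsilon\}$. Lemma A.3 again bounds the discarded fraction by $C/k$. Every remaining subcube either misses $A(g,p,\varepsilon)$ or satisfies $|G-p|\le\varepsilon$ throughout.

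The total discarded measure is at most $LC/k$. Take $k\ge LC/\delta$. ∎

**Proposition D.3.** *Let $\sup_g$ range over all switching networks of depth $L$ and width at most $M$.*

1. *There is $c>0$ such that, for every $M$, some $p\in\mathcal P$ satisfies*
$$\sup_g|A(g,p,cM^{-(L-1)r})|\le\tfrac12 .$$
2. *Put $\varepsilon_M=M^{-(L-1)r}/\log^2M$. For almost every $p\in\mathcal P$,*
$$\sup_g|A(g,p,\varepsilon_M)|\to0\qquad\text{as }M\to\infty.$$

*Proof.* Fix $\delta$, and take $h$ from Lemma D.2. The grid does not depend on $g$ or $p$. Let $\Phi_M(p,\eta)$ be the fraction of its cubes that are $\eta h^r$-easy for $p$. Lemmas D.1 and D.2 give

$$\mathbb E_p\,\Phi_M(p,\eta)\le C\eta,\qquad\sup_g|A(g,p,\eta h^r)|\le\delta+\Phi_M(p,\eta).$$

For part 1, take $\delta=1/4$ and $\eta=1/(4C)$, and choose $p$ with $\Phi_M(p,\eta)\le1/4$.

For part 2, use the grid of width $2^j$ for all $M\in(2^{j-1},2^j]$. Then $\varepsilon_M\le\eta_jh^r$ with $\eta_j=O(j^{-2})$. Hence

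$$\sum_j\mathbb E_p\,\Phi_{2^j}(p,\eta_j)<\infty,$$

and $\Phi_{2^j}(p,\eta_j)\to0$ almost surely. The upper limit in part 2 is thus at most $\delta$ almost surely. Let $\delta\to0$ along a sequence. ∎

### D.2 Proofs of Theorems 6.1 and 6.2

There is $\lambda_0>0$ such that $\lambda_0\mathcal P\subset\mathcal F^s$.

**Proof of Theorem 6.1.** Take $p$ from Proposition D.3(1). A network $g\in\mathcal H_m^{\phi,L}(M,\infty)$ is a switching network with at most $m$ curved neurons at every input. Therefore $|g-p|>cM^{-(L-1)r}$ on a set of measure at least $1/2$. The class is invariant under scaling of the output, so the target $\lambda_0p$ gives the bound. ∎

**Proof of Theorem 6.2(1).** Take $p$ from Proposition D.3(2), and put $f=\lambda_0p$. Let $(g_M)$ be a rate-optimal sequence for $f$. After dividing the output layer by $\lambda_0$, we may regard $g_M$ as approximating $p$.

Let $\tilde g_M$ be the switching network with the same weights and with all thresholds equal to $T=\log^2M-1$. By Assumption 3, its activation differs from $\phi$ by at most $Ce^{-cT}$ everywhere. Since $\phi$ is Lipschitz, induction over the layers shows that corresponding pre-activations and outputs differ by at most $M^{O(1)}e^{-cT}$. This tends to zero faster than every power of $M$.

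For large $M$, a neuron that is curved in $\tilde g_M$ is therefore unsaturated in $g_M$. Hence, within $\Omega$,

$$\{\mathrm{uns}_{g_M}\le m\}\subset A(\tilde g_M,p,\varepsilon_M)\cup\{|g_M-p|>\varepsilon_M/2\}.$$

The measure of the first set tends to zero by Proposition D.3(2). By Chebyshev's inequality, the second has measure $O(M^{-4s/d}\varepsilon_M^{-2})$. This tends to zero because $2s/d>(L-1)r$. ∎

**Proof of Theorem 6.2(2).** Take the network provided by adequacy, with $\rho$ equal to Lebesgue measure. We use the standard simulation of ReLU by a rescaled activation (see Zhang et al., 2024), with an added random bias. Replace each ReLU $\sigma(z)$ by

$$\lambda^{-1}\phi\big(\lambda(z+\vartheta)\big),$$

where the $\vartheta$ are independent and uniform on $[0,\lambda^{-1/2}]$. Each activation changes uniformly by $O(\lambda^{-1/2})$, so the output changes by at most $M^{O(1)}\lambda^{-1/2}$.

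Fix $x$ and condition on the earlier layers. A replaced neuron is unsaturated with probability at most $2\lambda^{-1/2}\log^2M$. By a union bound and Fubini's theorem, some choice of the biases gives

$$|\{x\in\Omega:\mathrm{uns}_g(x)>m\}|\le2LM\lambda^{-1/2}\log^2M .$$

Take $\lambda$ to be a sufficiently large power of $M$. ∎

### D.3 Proofs of Theorem 4.1 and Corollary 4.3

**Upper bounds on the ceiling.** Since $\binom{r+d}d\ge(r+1)^d/d!$, we have $r_m\le(d!\,P_m)^{1/d}$. Theorem 6.1 gives

$$s^*(L,m)\le\kappa_d\,(L-1)\,(2P_m)^{1/d}. \tag{10}$$

Now $P_m\le(d+1)(m+1)^2$ and $2P_m\sim m^2$. This proves the bound with $C_d$ and shows that the upper limit in Theorem 4.1 is at most $\kappa_d$.

**Lower bounds on the ceiling.** Put $m_1=\max\{m_0(d,3),\,6\cdot4^d\}$. We apply the three cases of Theorem 4.2.

- If $m<m_1$, case 2 gives $s^*\ge d(L-2)$.
- If $m\ge m_1$ and $6\le L<19$, case 1 gives
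$$s^*\ge\big(\lfloor(m/6)^{1/d}\rfloor-1\big)^2\ge\tfrac14(m/6)^{2/d}.$$
- If $m\ge m_1$ and $L\ge19$, case 3 with $\ell=3$ gives
$$s^*\ge3^{-1/d}\kappa_d(L-16)\,m^{2/d}.$$

Each bound is at least $c_dL(m+1)^{2/d}$ in its range. For every fixed $\ell$, case 3 also shows that the lower limit in Theorem 4.1 is at least $(1-2/\ell)^{1/d}\kappa_d$. Letting $\ell\to\infty$ proves the theorem. ∎

**Proof of Corollary 4.3.** If $m(M)\to\infty$, then for each $s$, case 1 of Theorem 4.2 applies at all large widths. Otherwise $m(M)\le m$ for some $m$ and infinitely many $M$. Theorem 6.1 then excludes every $s>\frac d2(L-1)r_m$. This proves part 1.

For part 2, inequality (10) forces $2P_m\ge(s/(\kappa_dL))^d$, which gives the lower half of (2). For fixed $\ell$, and for $L$ and $s/L$ large, case 3 of Theorem 4.2 applies with

$$m=\Big\lceil(1-2/\ell)^{-1/2}\Big(\frac{s}{\kappa_d(L-4\ell-4)}\Big)^{d/2}\Big\rceil .$$

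Letting $L$ and $s/L$ tend to infinity, and then $\ell$, gives the upper half. ∎
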